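# Same Steady State, Same Speed? The Mixing Time of FIFO Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under independent requests, FIFO and RANDOM give the same stationary law to the set of cached items, and they are often treated as one algorithm. We ask whether they also mix at the same speed. We consider a library of $n$ items with Zipf$(\alpha)$ popularity, $0<\alpha<1$, and a cache holding a fixed fraction of the library. We prove that the mixing time of FIFO is $\Theta(n^{1+2\alpha})$ requests, against $O(n\ln n)$ for RANDOM and $O(n)$ for LRU. A polynomial gap remains when the order of the queue is ignored. Averaged over a stationary initial state, the time for the cached set to forget that state is $n^{1+2\alpha/(1+\alpha)}$, up to a factor $O(\ln^2 n)$. The cause is that a popular item returns soon after each eviction, and so keeps its place in the cyclic order of the queue.

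## I. Introduction

A cache learns which items are popular from the requests that it serves. Li, Shakkottai, Lui and Subramanian [1] proposed to judge this learning by two criteria: the accuracy of the stationary distribution, and the time needed to approach it. FIFO and RANDOM are a natural test of whether the second criterion adds anything to the first. Neither reacts to a hit, and their stationary cached sets have the same law [2], [3].

In [1] the two algorithms receive one mixing time bound, $O(n^{(6\alpha+2)m+2}\ln n)$ for a cache of size $m$, and one place in a suggested ranking by speed. We show that their mixing times are polynomially different.

***FIFO as a Collection of Clocks:*** The following heuristic explains the results. Under FIFO an item stays in the cache for exactly $m$ misses. An item of popularity $p$ then waits outside for about $1/p$ further misses. It is therefore a clock with period about $m$ and an error of order $1/p$ per period. Its phase becomes random only after $(mp)^2$ periods, that is, after about $m^3p^2$ requests. Thus the most popular items are the last to mix.

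The difficulty is that the clocks are not independent. All of them are driven by misses, and the miss rate depends on all of them.

***Main Contributions:*** Let $m/n$ be bounded away from $0$ and $1$.

- For popularity laws that are bounded below by a multiple of the uniform law and above by a multiple of a Zipf law with exponent below one, the mixing time of FIFO is $\Omega(n^3p_2^2)$ and $O(n^3p_1^2\ln^2n)$ (Theorem 1).
- For Zipf$(\alpha)$ with $0<\alpha<1$, it is $\Theta(n^{1+2\alpha})$ (Theorem 2).
- For the same Zipf laws, the mixing time of the unordered cached set, averaged over a stationary initial state, is $n^{1+2\alpha/(1+\alpha)}$ up to a factor $O(\ln^2n)$ (Theorem 3).

At $\alpha=0.8$, the value used in the synthetic experiments of [1], the two exponents are $2.6$ and $17/9$.

***Related Work:*** Convergence of LRU was analyzed by Fill [4]. Transient hit probabilities have been studied through fluid limits and numerical models [5]–[7]. Mizgerd [8] recently bounded the time for the transposition rule, the list version of CLIMB, to reach nearly optimal cost. We know of no earlier polynomial upper bound, or polynomially superlinear lower bound, on the mixing time of FIFO in our Zipf regime.

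With equal popularities, FIFO observed at its misses is a projection of the bottom-to-top shuffle. This shuffle and its inverse were studied by Wilson [9], Goel [10] and Jonasson [11], and the idea of following the phase of a card appears there. Unequal popularities destroy the group structure used in those works.

We borrow several tools. Decomposing entropy one card at a time is due to Morris [12]. Lemma 1 combines the permanent inequality of Carlen, Lieb and Loss [13] with the entropic independence argument of Anari et al. [14]. Revealing coordinates gradually is an instance of the localization method of Chen and Eldan [15]. The forward–backward martingale decomposition goes back to Lyons and Zheng [16].

***Paper Organization:*** Section II gives the model and Section III the steady state. Section IV states the estimates from which Section V derives the theorems. Section VI concludes. The estimates are proved in the Appendices.

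## II. Preliminaries

***Traffic Model:*** Requests are independent, and item $k$ is requested with probability $p_k$, where $p_1\ge\dots\ge p_n$. Time is counted in requests.

***Popularity Law:*** Put $\nu_k=np_k$. Throughout, for a fixed $\delta\in(0,1)$,
$$\delta n\le m\le(1-\delta)n,\qquad \delta\le\nu_k\le\delta^{-1}(n/k)^{1-\delta}\quad(1\le k\le n).\tag{A}$$
The Zipf law $p_k\propto k^{-\alpha}$ with $0<\alpha<1$ has $\nu_k\asymp(n/k)^\alpha$, so it meets the second condition for small $\delta$. The constants in $\lesssim$ and $\asymp$ depend only on $\delta$, and on $\alpha$ and $\epsilon$ where these occur. We take $n$ large. Note that $k\le1/p_k$ and $p_1\lesssim n^{-\delta}$.

***Caching Algorithms:*** A FIFO state is a list $x=(x_1,\dots,x_m)$ of distinct items, oldest first. A hit changes nothing, and a miss for $i$ leads to $(x_2,\dots,x_m,i)$. We denote the transition matrix by $P$.

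Let $S$ be the cached set and $b_i=1\{i\in S\}$. Let $\sigma_i$ be the position of $i$, with $\sigma_i=0$ if $i\notin S$. We write $\sigma_{<k}=(\sigma_1,\dots,\sigma_{k-1})$, and similarly $x_{>\ell}$. The miss probability $q=\sum_{i\notin S}p_i$ is at least $\delta^2$ in every state.

On a miss, RANDOM evicts a uniformly chosen item, and LRU evicts the least recently requested one. As in [1], the state of RANDOM is its cached set.

***Mixing Times:*** Let $\pi$ be the stationary law of FIFO and fix $\epsilon\in(0,1)$. Define
$$d(t)=\max_x\|P^t(x,\cdot)-\pi\|_{TV},\qquad d_{\rm set}(t)=\sum_x\pi(x)\,\|\mathbb P_x(S_t\in\cdot)-\pi(S\in\cdot)\|_{TV}.$$
Both are nonincreasing. Let $t_{\rm mix}$ and $t_{\rm set}$ be the first times at which they are at most $\epsilon$. For the stationary chain, $d_{\rm set}(t)$ is the distance between the law of $(X_0,S_t)$ and the product of its marginals.

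## III. Steady State Distribution

### A. Product Form

The stationary law is $\pi(x)\propto\prod_sp_{x_s}$ [2], [3]. The time reversal moves from $x$ to $(j,x_1,\dots,x_{m-1})$ with probability $p_j$ for each $j\notin S$. So FIFO is not reversible, although [1] treats it as such. Its reversal is FIFO with the list read backwards.

Under $\pi$ the order is uniform given $S$. Conditioning on the positions of some items, or on the contents of some positions, leaves a law of the same product form on what remains. Exchanging two items gives, under any such law,
$$\pi(\sigma_k=0,\sigma_j=s)=\frac{p_j}{p_k}\,\pi(\sigma_k=s,\sigma_j=0).\tag{1}$$
Summing over $j$ shows that $\pi(\sigma_k=0)/\pi(\sigma_k=s)\in[\delta^2/p_k,1/p_k]$. Hence $\pi(\sigma_k=0)\asymp1/\nu_k$.

Call a position in $\{1,\dots,m\}$ *free* for $k$ if no item $i<k$ holds it. If $k\le\delta n/2$, there are at least $\delta n/2$ free positions, and the uncached items $j>k$ have mass at least $\delta^2/2$. The same argument then gives, for free $s$,
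$$\pi(\sigma_k=s\mid\sigma_{<k})\asymp 1/n,\qquad\pi(\sigma_k=0\mid\sigma_{<k})\asymp1/\nu_k.\tag{2}$$

### B. Relative Entropy

Let $\mu$ be a law with density $f$ with respect to $\pi$. Expectations are taken with $X\sim\pi$. For random variables $Y,Z$, which may involve extra randomness, put
$$f_Z=\mathbb E[f(X)\mid Z],\qquad D(Y\mid Z)=\mathbb E\big[f_{Y,Z}\ln(f_{Y,Z}/f_Z)\big].$$
Thus $D(X)$ is the relative entropy of $\mu$, and $D(X)\le\ln(1/\pi_{\min})\lesssim n\ln n$. We use the chain rule and the following standard facts.

- (E1) $D(X\mid Z)\ge D(X\mid Z,Z')$.
- (E2) If $Y$ and $Z'$ are independent given $Z$, then $D(Y\mid Z)\le D(Y\mid Z,Z')$.
- (E3) $D(Y\mid Z)\ge\mathbb E(\sqrt{f_{Y,Z}}-\sqrt{f_Z})^2\ge\mathbb E\operatorname{Var}(\sqrt{f_{Y,Z}}\mid Z)$.
- (E4) For a law $\rho$ on a finite set and $g\ge0$, $\operatorname{Ent}_\rho(g)\le(2+\ln(1/\rho_{\min}))\operatorname{Var}_\rho(\sqrt g)$, where $\operatorname{Ent}_\rho(g)=\rho(g\ln g)-\rho(g)\ln\rho(g)$ [17, Theorem A.1].

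**Lemma 1.** *Under any product form law the $b_i$ are pairwise nonpositively correlated, and*
$$\sum_iD(b_i)\le2D(S),\qquad\sum_iD(\sigma_i)\le2D(X).$$

*Proof.* The first claim is Newton's inequality $e_{m-2}e_m\le e_{m-1}^2$ for elementary symmetric polynomials.

The function $e_m^{1/m}$ is concave on the positive orthant [18] and homogeneous of degree one. Comparing it with a tangent plane gives
$$\mathbb E\prod_{i\in S}z_i\le\Big(m^{-1}\sum_i\pi(i\in S)z_i\Big)^m.$$
For $z_i=\mu(i\in S)/\pi(i\in S)$ the right side is $1$. The variational formula for entropy then yields $\sum_i\mu(i\in S)\ln z_i\le D(S)$. The complement of $S$ has a law of the same form, with weights $1/p_i$. Adding the two resulting inequalities gives $\sum_iD(b_i)\le2D(S)$.

For a uniform permutation $\sigma$, the inequality of [13] states that $\mathbb E\prod_ih_i(\sigma_i)\le\prod_i\|h_i(\sigma_i)\|_2$. Condition on $S$ and let $h_i^2$ be the marginal densities. The variational formula gives $\sum_iD(\sigma_i\mid S)\le2D(X\mid S)$. Finally, $D(\sigma_i)\le D(b_i)+D(\sigma_i\mid S)$ by (E2). ∎

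## IV. Computation of Mixing Time

### A. One Pass Through the Queue

We observe FIFO through two kinds of kernel. The first is $Q_0=P^{T_0}$, where $T_0=\lceil2n/\delta^2\rceil$. We call one step of $Q_0$ a *round*.

The second, $Q_i$, leads from the state just before an insertion of item $i$ to the state just before its next insertion. As the kernel of an induced chain, it has stationary law $\pi^{(i)}=\pi(\cdot\mid\sigma_i=0)$. This is the product form law of the library without $i$, which after normalization satisfies (A) with $\delta/2$. When we work with $Q_i$, all static notation refers to that library.

For either kind of kernel $Q$, let $X$ be stationary, let $X'\sim Q(X,\cdot)$, and put
$$\eta=n^{-10},\qquad\Delta=D(X\mid X')+\eta,\qquad\|g\|_Q^2=\langle g,(I-Q)g\rangle+\eta\,\mathbb Eg^2.$$
Note that $D(X\mid X')=D(X)-D(X')$ is the entropy lost in one step.

Fix a constant $\Lambda\ge1$. A *cell system* gives each item $j$ a partition of $\{0,\dots,m\}$ into intervals $[u,v]$ with $v-u\le\Lambda/p_j$. It may be random, independently of $X$. Let $U$ contain each item with probability $\theta$, independently of the other items, of $X$ and of the cell system. The *blurred state* $W$ records the cell system, the set $U$, the cell containing $\sigma_j$ for $j\in U$, and $\sigma_j$ itself for $j\notin U$.

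The next lemma says that one pass forgets at least as much as blurring does.

**Lemma 2.** *There is $\theta=\theta(\delta,\Lambda)>0$ such that, for every cell system, density $f$ and function $g$,*
$$D(X\mid W)\le\Delta,\qquad\mathbb E\operatorname{Var}(g(X)\mid W)\le2\|g\|_Q^2.$$

### B. Entropy Lost in One Pass

Let $K=\lfloor\kappa n\rfloor$, where $\kappa=\kappa(\delta)\le\delta/2$ is fixed in Appendix C. Take $\Lambda=\max(12,1/\kappa)$.

For $k\le K$ and given $\sigma_{<k}$, split the free positions by a fixed rule into consecutive blocks $I_1,I_2,\dots$. Each block has between $L$ and $2L$ free positions, where $L=\lceil\delta^2/(4p_k)\rceil$. Fewer than $k\le 1/p_k$ positions are not free. Hence two adjacent blocks span at most $4L+k\le3/p_k$ positions, and $I_1\subset[1,3/p_k]$. Define
$$\mathcal E_k(h)=\frac{p_k}{n}\sum_{s\sim s'}(h(s)-h(s'))^2,$$
where $s\sim s'$ means that $s$ and $s'$ lie in the same block or in adjacent blocks. Write
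$$f_k(s)=\mathbb E[f\mid\sigma_{<k},\sigma_k=s],\qquad\tilde f_k(s)=\mathbb E[f\mid S,\sigma_{<k},\sigma_k=s],$$
$$f_{kj}(s,s')=\mathbb E[f\mid\sigma_{<k},\sigma_k=s,\sigma_j=s'],$$
$$J_k=\mathbb E\sum_{s\in I_1}\sum_{j>k}\pi(\sigma_k=0,\sigma_j=s\mid\sigma_{<k})\Big(\sqrt{f_{kj}(s,0)}-\sqrt{f_{kj}(0,s)}\Big)^2.$$

**Lemma 3.** *For every density $f$:*

*(a) $D(X\mid\sigma_{<k},x_{>\ell})\lesssim\Delta$ whenever $k\le n$ and $\ell\le\min(m,\Lambda/p_k)$. In particular, $D(X\mid\sigma_{\le K})\lesssim\Delta$.*

*(b) $\sum_{k\le K}\mathbb E\big[b_k\,\mathcal E_k(\tilde f_k^{1/2})\big]\lesssim\Delta$.*

*(c) $\sum_{k\le K}J_k\lesssim n\Delta$.*

*Moreover, for every function $g$, with $\tilde g_k$ defined like $\tilde f_k$,*
$$\mathbb E\operatorname{Var}(g\mid x_{>1})+\mathbb E\operatorname{Var}(g\mid\sigma_{\le K})+\sum_{k\le K}\mathbb E[b_k\,\mathcal E_k(\tilde g_k)]\lesssim\|g\|_Q^2.\tag{3}$$

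These local estimates control the whole entropy.

**Lemma 4.** *Let $Q=Q_0$. For every law $\mu$ there are numbers $B\ge D(S)$ and $\xi_1,\dots,\xi_K\ge0$ with $\sum_k\xi_k\lesssim\Delta$ such that*
$$D(X)\lesssim B+\Delta\ln n+\sum_{k\le K}\ln(1+\nu_k^2\xi_k),\tag{4}$$
$$B\lesssim\Big(\nu_{r+1}\Delta+\sum_{k\le r}\big[\mu(\sigma_k=0)+1/\nu_k\big]\Big)\ln n\qquad(0\le r<K),\tag{5}$$
$$\mu(\sigma_k=0)\lesssim1/\nu_k+\sqrt{\xi_k}+\Delta\qquad(k\le K).\tag{6}$$

### C. Persistence of Phases

For the lower bounds we must show that fluctuations of the miss rate do not randomize the phases early. This follows from (3).

**Lemma 5.** *Let $(Y_j)$ be a stationary chain with kernel $Q_0$ or $Q_i$. For $1\le N\le n^2$,*
$$\mathbb E\max_{J\le N}\Big|\sum_{j=1}^J\big(q(Y_j)-\mathbb Eq(Y_1)\big)\Big|\lesssim\sqrt N.$$

Define the period of item $i$ and the relative phase of two items by
$$m_i=m+\frac{\mathbb E[q\mid\sigma_i=0]}{p_i},\qquad\Phi_{ij}=\frac{\sigma_i}{m_i}-\frac{\sigma_j}{m_j}.$$
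Let $\|y\|_{\mathbb Z}$ be the distance from $y$ to the nearest integer. We have $m\le m_i\lesssim n$. Given $\sigma_j$, each nonzero value of $\sigma_i$ has probability at most $1/(m-1)$. Hence, for all real $a$ and all $\rho>0$,
$$\pi\big(\|\Phi_{ij}-a\|_{\mathbb Z}\le\rho\big)\lesssim\rho+1/\nu_i.\tag{7}$$

**Lemma 6.** *Let $(X_t)$ be stationary FIFO, and suppose $N=T/m+1\le n^2$. There are numbers $a_{ij}$ and random variables $R_0,\dots,R_n$ such that, for all $i<j$,*
$$\|\Phi_{ij}(X_T)-\Phi_{ij}(X_0)-a_{ij}\|_{\mathbb Z}\le\frac{|R_i|+|R_j|}{m}+\frac{|R_0|}{m^2p_j}.\tag{8}$$
*Here $\mathbb E|R_0|\lesssim n\sqrt N$. For $i\ge1$, both $\mathbb E|R_i|$ and $\mathbb E[\,|R_i|\mid i\notin S_0]$ are $\lesssim\sqrt N/p_i$.*

## V. Analysis of Mixing Time

### A. Mixing Time of the Queue

**Theorem 1.** *Under (A), the mixing time of FIFO satisfies*
$$n^3p_2^2\lesssim t_{\rm mix}\lesssim n^3p_1^2\ln^2n.$$

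*Proof.* By Pinsker's inequality, for the upper bound it suffices to bring $D(X)$ below $2\epsilon^2$ from every start. Inequalities (4) and (5) with $r=0$ give $D(X)\lesssim\nu_1^2\Delta\ln n$. While $D(X)\ge2\epsilon^2$ this forces $\Delta\ge2\eta$, so a round lowers the entropy by at least $\Delta/2$. The entropy therefore halves within $O(\nu_1^2\ln n)$ rounds. We need $O(\ln n)$ halvings, and a round has $O(n)$ requests.

For the lower bound, fix a small $\rho>0$. Suppose first that $\nu_2\ge\rho^{-2}$, and take $T=\lfloor\rho^4m\nu_2^2\rfloor$. For $(i,j)=(1,2)$, the right side of (8) has mean $O(\sqrt N/\nu_2)=O(\rho^2)$. So the event
$$\|\Phi_{12}(X_T)-\Phi_{12}(X_0)-a_{12}\|_{\mathbb Z}\le\rho$$
has probability $1-O(\rho)$. If $X_T$ is replaced by an independent sample from $\pi$, its probability is $O(\rho)$ by (7). Hence $d(T)\ge1-O(\rho)>\epsilon$ for small enough $\rho$.

If $\nu_2<\rho^{-2}$, it suffices to show that $t_{\rm mix}\ge m/2$. For that long, the two newest items of the initial state remain adjacent in the queue. This event has $\pi$-probability $O(1/n)$. ∎

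**Theorem 2.** *For Zipf$(\alpha)$ popularity with $0<\alpha<1$ and $\delta n\le m\le(1-\delta)n$, the mixing time of FIFO satisfies*
$$t_{\rm mix}=\Theta(n^{1+2\alpha}).$$

*Proof.* The lower bound follows from Theorem 1. For the upper bound put $\beta=1/(1+\alpha)$. By the inequality $\ln(1+y)\le y^\beta/\beta$ and Hölder's inequality,
$$\sum_k\ln(1+\nu_k^2\xi_k)\lesssim\Big(\sum_k\xi_k\Big)^\beta\Big(\sum_k\nu_k^{2/\alpha}\Big)^{1-\beta}\lesssim(n^{2\alpha}\Delta)^\beta.$$
Thus $D(X)\lesssim(n^{2\alpha}\Delta)^\beta+n^\alpha\Delta\ln n$. Lowering the entropy from $H$ to $H/2\ge2\epsilon^2$ therefore takes $O(n^{2\alpha}H^{-\alpha}+n^\alpha\ln n)$ rounds. Summing over the $O(\ln n)$ dyadic values of $H$ gives $O(n^{2\alpha})$ rounds. ∎

### B. Mixing Time of the Cached Set

The very popular items are almost always cached, so the set $S$ rarely reveals their phases. The relevant rank is the first by which some item is typically absent, which is of order $n^{\alpha/(1+\alpha)}$.

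**Theorem 3.** *Under the assumptions of Theorem 2,*
$$n^{1+2\alpha/(1+\alpha)}\lesssim t_{\rm set}\lesssim n^{1+2\alpha/(1+\alpha)}\ln^2n.$$

*Proof. Lower bound.* Fix a small $\rho>0$. Choose $r$ with $r/\nu_r\asymp1/\rho$, and let $T=\lfloor\rho^6m\nu_r^2\rfloor$. For fixed $\rho$, this $T$ has order $n^{1+2\alpha/(1+\alpha)}$.

Run the stationary chain. The number of items $k\le r$ outside $S_0$ has mean of order $1/\rho$. By Lemma 1, its variance is at most its mean. So with probability $1-O(\rho)$ there are at least two such items. Let $i<j$ be the first two, and note that $\Phi_{ij}(X_0)=0$. By (8),
$$\|\Phi_{ij}(X_T)-a_{ij}\|_{\mathbb Z}\le\frac1m\sum_{k\le r}1\{k\notin S_0\}|R_k|+\frac{|R_0|}{m^2p_r}.$$
The right side has mean $O(\rho^{-1}\sqrt N/\nu_r)=O(\rho^2)$.

Consider the event that $i,j$ exist and the left side is at most $\rho$. It depends only on $(S_0,X_T)$ and has probability $1-O(\rho)$. Under the product of the marginals its probability is $O(\rho)$, by (7). By time reversal, $(S_0,X_T)$ has the law of $(S_T,X_0)$ with the list $X_0$ read backwards. Hence $d_{\rm set}(T)\ge1-O(\rho)$.

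*Upper bound.* Now choose $r$ with $r/\nu_r\asymp\rho/\ln n$. In (4) and (5), bound each contribution of an item $k\le r$ by $O(\ln n)$. Since $\nu_r\ge\ln n$, this gives
$$D(X)\lesssim r\ln n+\nu_r^2\Delta.$$
So after $N\asymp\nu_r^2\ln n$ rounds the entropy is $O(r\ln n)$, from every start.

Let $(Y_j)$ be the stationary $Q_0$-chain. The entropy lost in round $j+1$, averaged over the starting state, is the conditional mutual information $I(Y_0;Y_j\mid Y_{j+1})$. By stationarity and data processing it is nonincreasing in $j$. After $2N$ rounds, the average $\bar\Delta$ of $\Delta$ therefore satisfies
$$\bar\Delta\lesssim\frac{r\ln n}{N}+\eta\lesssim\frac r{\nu_r^2}.$$
By (5), (6) and the Cauchy–Schwarz inequality, the average of $D(S)$ at that time is
$$\lesssim\Big(\nu_r\bar\Delta+\frac r{\nu_r}+\sqrt{r\bar\Delta}+r\bar\Delta\Big)\ln n\lesssim\frac{r\ln n}{\nu_r}\lesssim\rho.$$
For small $\rho$, Pinsker's inequality gives $t_{\rm set}\le2NT_0$. For this fixed $\rho$ we have $\nu_r^2\asymp(n\ln n)^{2\alpha/(1+\alpha)}$, which completes the proof. ∎

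### C. Comparison of Mixing Times

Standard arguments cover the other two algorithms under (A). The state of LRU is determined by the requests once $m$ distinct items have appeared. This takes at most $m/\delta^2$ requests on average.

For RANDOM, couple two sets that differ by one exchange, using the same request. When both miss, evict either the same common item or the two differing items. The sets merge with probability at least $\delta^2/m$ per request, and otherwise still differ by one exchange. Path coupling bounds the distance to stationarity by $m(1-\delta^2/m)^t$.

Under the assumptions of Theorem 2 we obtain the following.

| Chain | Requests needed to mix |
|---|---|
| LRU | $O(n)$ |
| RANDOM | $O(n\ln n)$ |
| FIFO, cached set, average start | $n^{1+2\alpha/(1+\alpha)}$, up to a factor $O(\ln^2n)$ |
| FIFO, full state, worst start | $\Theta(n^{1+2\alpha})$ |

**Remark 1.** The lower bound in Theorem 3 also holds for the worst start, since a maximum is at least an average. The upper bound is proved only for the average. All our results concern total variation distance, which is the lag term in the learning error of [1]. They do not assert that the hit probability converges slowly.

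## VI. Conclusion

For Zipf exponents in $(0,1)$ and caches proportional to the library, FIFO and RANDOM share a steady state but mix on different polynomial time scales. The gap widens with the skew of the popularity law, and it is visible in the cached set alone. We have not determined the mixing time of CLIMB in this regime. The ranking suggested in [1], in which CLIMB is slowest, would require it to be $\Omega(n^{1+2\alpha})$.

## Appendix A: Proof of Lemma 2

Place the requests at the points of a rate one Poisson process, and call the resulting marked process $\omega$. Condition on the cell system and on $X=x$. Let $t_s$ be the time of the $s$-th miss, with $t_0=0$. For $Q_i$, the first miss is the insertion of $i$ and $t_1=0$.

If $\sigma_j$ lies in the cell $[u,v]$, define the *window* of $j$ as $(t_u,t_u+\Lambda'/p_j]$, where $\Lambda'=2\Lambda/\delta^2$. Let $U$ be the set of items that are not requested during their own windows.

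Windows start at stopping times, and distinct items have independent Poisson request processes. Hence, for any set $A$ of items,
$$\prod_{j\in A}1\{\text{no request for }j\text{ in its window up to time }t\}\;e^{p_j|\text{window of }j\,\cap\,(0,t]|}$$
is a bounded martingale. It follows that $\mathbb P_x(A\subset U)=e^{-\Lambda'|A|}$. So $U$ has the required law with $\theta=e^{-\Lambda'}$, whatever $x$ and the cell system are. We use this $U$ to define $W$.

Let $G$ be the event that, for every $j$, the time $t_v$ is no later than the end of the window of $j$. For $Q_0$, we also require at least $m$ misses among the first $T_0$ requests. Since misses occur at rate at least $\delta^2$, Chernoff bounds give $\mathbb P_x(G^c)\le e^{-cn^\delta}$ for some $c>0$.

Suppose that $(x,\omega)\in G$, and let $x'$ be any state consistent with the resulting $W$. We claim that $\omega$ produces the same misses from $x'$ as from $x$. Assume this holds before time $t$, and let $j$ be requested at $t$.

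- If $j\notin U$, or if $j$ has been inserted since the start, then $j$ has the same status in both runs.
- Otherwise $t$ lies outside the window of $j$. If $t\le t_u$, fewer than $u$ misses have occurred, so $j$ is cached in both runs. If $t$ is after the window, at least $v$ misses have occurred, so $j$ is absent in both runs.

This proves the claim. Consequently $(x',\omega)$ also lies in $G$, and it gives the same $U$, $W$ and $X'$.

Let $Z$ record $\omega$, $W$ and $1_G$, and also $X$ when $G$ fails. Then $X'$ is a function of $Z$. On $G$, the law of $X$ given $Z$ equals its law given $W$. By (E1),
$$D(X\mid X')\ge D(X\mid Z)\ge D(X\mid W)-\ln(1/\pi_{\min})\,\mathbb E[1_{G^c}f_W].$$
Since $f_W=f_Z$ on $G$, we have $\mathbb E[1_Gf_W]=\mathbb E[1_Gf(X)]$. Hence $\mathbb E[1_{G^c}f_W]=\mathbb E[1_{G^c}f(X)]\le e^{-cn^\delta}$, which proves the first inequality.

The same argument, with $\operatorname{Var}(g\mid W)\le(g^2)_W$, gives
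$$\mathbb E\operatorname{Var}(g\mid W)\le\mathbb E\operatorname{Var}(g(X)\mid X')+\eta\,\mathbb Eg^2.$$
The first term on the right is at most $\mathbb E(g(X)-g(X'))^2=2\langle g,(I-Q)g\rangle$. ∎

## Appendix B: Proof of Lemma 3

In each part we choose a cell system and prove the bound with $D(X\mid W)$ in place of $\Delta$. Lemma 2 then applies.

**(a)** Give each item $j\ge k$ the cell $[0,\ell]$, and make all other cells singletons. Then $W$ amounts to $(\sigma_{<k},x_{>\ell})$, the set $U$, and the positions of the items outside $U$.

Starting from $(\sigma_{<k},x_{>\ell})$, reveal each item's position at an independent rate one exponential time. Let $H(t)$ be $D(X\mid\text{information at time }t)$. Then $-H'(t)$ is the expected sum of $D(\sigma_j\mid\text{revealed coordinates})$ over the unrevealed items $j$. Lemma 1, applied to the conditional laws, gives $H'\ge-2H$. At the time $t$ with $e^{-t}=\theta$ we get
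$$D(X\mid W)\ge\theta^2D(X\mid\sigma_{<k},x_{>\ell}).$$
The special case is $k=K+1$ and $\ell=m$, which is allowed because $p_{K+1}\le1/(\kappa n)$.

**(b)** Let $\ell_j$ be the power of two in $[6/p_j,12/p_j)$, and let $\zeta$ be uniform on $\{0,\dots,\ell_n-1\}$. Start a new cell of $j$ at each point of $\zeta+\ell_j\mathbb Z$. For $j>k$, every cell of $k$ then lies inside a cell of $j$. By (E1) and the chain rule,
$$D(X\mid W)\ge\sum_{k\le K}D(\sigma_k\mid\sigma_{<k},S,W).$$

If $k\in S\cap U$, let $A_k$ be the set of nonzero positions in the cell of $k$ that are held by items $j\ge k$ in $U$. Otherwise let $A_k=\{\sigma_k\}$. This set is determined by $(\sigma_{<k},S,W)$. Because the cells are nested, permuting the contents of $A_k$ preserves these data, and it preserves $\pi$. So, given the data, $\sigma_k$ is uniform on $A_k$. By (E2), the $k$-th term is at least $D(\sigma_k\mid\sigma_{<k},S,A_k)$.

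Given $X$, $\zeta$ and $k\in S\cap U$, the other free positions of the cell join $A_k$ independently with probability $\theta$. The law of $A_k$ given $X$ thus depends only on $\sigma_{\le k}$. Hence $\mathbb E[f\mid\sigma_{\le k},S,A_k]=\tilde f_k(\sigma_k)$. Let $\sigma'$ be a fresh uniform point of $A_k$. By (E3), the $k$-th term is at least
$$\tfrac12\,\mathbb E\big(\tilde f_k(\sigma_k)^{1/2}-\tilde f_k(\sigma')^{1/2}\big)^2.$$
Two positions $s\sim s'$ are within distance $\ell_k/2$, so they share a cell with probability at least $1/2$. Given $\sigma_{<k}$ and $S\ni k$, the probability that $(\sigma_k,\sigma')=(s,s')$ is therefore at least $\theta^2/(2m\ell_k)\gtrsim p_k/n$. This proves (b).

**(c)** Give each item $j$ the cell $[0,\min(m,\lfloor3/p_j\rfloor)]$, and make its other cells singletons. Draw an independent uniform maximum matching of the items. Call a matched pair $k<j$ *active* if both items lie in $U$ and $\{\sigma_k,\sigma_j\}=\{0,s\}$ for some $1\le s\le3/p_k$.

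Let $W'$ record the matching, the set $U$, the active pairs with their values of $s$, and the positions of all other items. It determines $W$, so
$$D(X\mid W)\ge\sum_kD(\sigma_k\mid\sigma_{<k},W').$$

Given $(\sigma_{<k},W')$, the position $\sigma_k$ is known unless $k$ is the smaller member of an active pair. In that case it equals $s$ or $0$ with odds $p_k:p_j$. Put $Z_k=(j,s)$ in that case, and $Z_k=(*,\sigma_k)$ otherwise. By (E2), the $k$-th term is at least $D(\sigma_k\mid\sigma_{<k},Z_k)$.

For $j>k$ and $s\in I_1$, the probability $\mathbb P(Z_k=(j,s)\mid X)$ is a constant at least $\theta^2/n$ on the event $\{\sigma_k,\sigma_j\}=\{0,s\}$, and is zero elsewhere. So the two conditional means of $f$ are $f_{kj}(s,0)$ and $f_{kj}(0,s)$. By (1), the alternative $\sigma_k=0$ is the less likely one. Now (E3) bounds the $k$-th term below by $\theta^2J_k/(2n)$.

**Proof of (3).** In the bounds by $D(X\mid W)$ from (a) and (b), put $f=1+t(g-\mathbb Eg)$, divide by $t^2$, and let $t\to0$. Each term of (3) is then bounded by a constant times $\mathbb E\operatorname{Var}(g\mid W)$ for the corresponding cell system. Apply the second part of Lemma 2. ∎

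## Appendix C: Proof of Lemma 4

Put
$$y_k=\mathbb E\,\mathcal E_k(\sqrt{f_k}),\qquad\xi_k=y_k+J_k/n,\qquad B=\sum_{k\le K}D(b_k\mid\sigma_{<k})+D(X\mid\sigma_{\le K}).$$
On the free positions, $f_k=\mathbb E[\tilde f_k\mid\sigma_{<k},b_k=1]$. The map $g\mapsto\mathcal E_k(\sqrt g)$ is convex, and $\pi(b_k=1\mid\sigma_{<k})\gtrsim1$ by (2). Lemma 3 therefore gives $\sum_k\xi_k\lesssim\Delta$.

Under $\pi$, the set $S$ is independent of $\sigma_{<j}$ given $b_{<j}$. The chain rule and (E2) give
$$D(S\mid\sigma_{\le k})\le B\qquad(0\le k\le K).\tag{9}$$
In particular $D(S)\le B$.

**Position inside the cache.** Fix $\sigma_{<k}$. Write $h=\sqrt{f_k}$ and $\mathcal E=\mathcal E_k(h)$. Let $a$ be the mean of $f_k$ over the free positions, and $a_u$ its mean over $I_u$. By (2), $\mathbb Ea\lesssim1$. By the Cauchy–Schwarz inequality,
$$\max_u|a_u-a|\le L^{-2}\sum_{s\sim s'}|h(s)-h(s')|\,(h(s)+h(s'))\lesssim L^{-2}\sqrt{\frac{n\mathcal E}{p_k}}\sqrt{Lna}\lesssim\nu_k\sqrt{a\mathcal E}.\tag{10}$$

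Split the entropy of $f_k$, under the uniform law on the free positions, into its parts within and between blocks. The first part is $O(\mathcal E\ln n)$ by (E4). Relative entropy is at most $\ln(1+\chi^2)$, so by (10) the second part is at most $a\ln(1+C\nu_k^2\mathcal E/a)$. The function $(a,y)\mapsto a\ln(1+y/a)$ is concave and increasing in each argument. Averaging over $\sigma_{<k}$ therefore gives
$$D(\sigma_k\mid\sigma_{<k},b_k)\lesssim y_k\ln n+\ln(1+\nu_k^2y_k).$$
Since $D(X)=B+\sum_{k\le K}D(\sigma_k\mid\sigma_{<k},b_k)$, this proves (4).

**Presence in the cache.** Write $\pi_0=\pi(\sigma_k=0\mid\sigma_{<k})$ and $\lambda_k=\ln(2+\nu_k)$. By (2) and (E4),
$$D(b_k\mid\sigma_{<k})\lesssim\lambda_k\,\mathbb E\big[\pi_0(h(0)-\sqrt a)^2\big]\lesssim\lambda_k\big(\mu(\sigma_k=0)+1/\nu_k\big).\tag{11}$$

We need a second bound on the middle expression. By the triangle inequality and (10),
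$$(h(0)-\sqrt a)^2\le2(h(0)-\sqrt{a_1})^2+2(\sqrt{a_1}-\sqrt a)^2\lesssim p_k\sum_{s\in I_1}(h(0)-h(s))^2+\nu_k^2\mathcal E.$$
For $s\in I_1$ and $j>k$, put $w_j=\pi(\sigma_k=0,\sigma_j=s\mid\sigma_{<k})$. Then $\sum_jw_j=\pi_0$ and $\sum_jw_jf_{kj}(0,s)=\pi_0h(0)^2$. The triangle inequality in $\ell^2(w)$ gives
$$\pi_0(h(0)-h(s))^2\le2\sum_jw_j\Big(\sqrt{f_{kj}(0,s)}-\sqrt{f_{kj}(s,0)}\Big)^2+2\sum_jw_j\Big(\sqrt{f_{kj}(s,0)}-h(s)\Big)^2.$$
Sum over $s\in I_1$ and take expectations. The first term gives $2J_k$. By (1), $w_j\le\pi(\sigma_k=s,\sigma_j=0\mid\sigma_{<k})$. So by (E3), Lemma 1 and (9), the second term gives at most $2\sum_jD(b_j\mid\sigma_{\le k})\le4B$. Altogether,
$$D(b_k\mid\sigma_{<k})\le C_1\lambda_k(\nu_k\xi_k+p_kB).\tag{12}$$

The derivation of (12) used only $k\le\delta n/2$, so $C_1$ depends on $\delta$ but not on $\kappa$. By (A),
$$\sum_{k\le K}\lambda_kp_k\le\int_0^\kappa\delta^{-1}t^{\delta-1}\ln(2+\delta^{-1}t^{\delta-1})\,dt.$$
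We fix $\kappa$ so that this integral is at most $1/(2C_1)$.

In the definition of $B$, use (11) for $k\le r$, (12) for $k>r$, and Lemma 3(a) for the last term. The terms containing $B$ total at most $B/2$ and can be moved to the left side. This proves (5).

**Probability of absence.** Let $Z=(\sigma_{<k},x_{>\ell})$ with $\ell=\min(m,\lfloor3/p_k\rfloor)$. By (1), $\pi(\sigma_k=0\mid Z)\le\pi(\sigma_k=s\mid Z)/p_k$ for every $s\in I_1$. Hence $\pi(\sigma_k=0\mid Z)\lesssim\pi(\sigma_k\in I_1\mid Z)$.

By (E3) and Lemma 3(a), $\mathbb E(\sqrt f-\sqrt{f_Z})^2\lesssim\Delta$. Replacing $f$ by $f_Z$ and back gives
$$\mu(\sigma_k=0)\lesssim\Delta+\mathbb E[f_Z1\{\sigma_k\in I_1\}]\lesssim\Delta+\mu(\sigma_k\in I_1).$$
Finally, (2) and (10) give $\mu(\sigma_k\in I_1)\lesssim\mathbb Ea_1/\nu_k\lesssim1/\nu_k+\sqrt{y_k}$. This proves (6). ∎

## Appendix D: Proof of Lemma 5

For $Q_i$, the miss probability is $p_i$ plus $1-p_i$ times that of the reduced library. We may therefore work in that library. Let $\bar q=\mathbb Eq$, and define
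$$z=\bar q/m,\qquad\psi_j=\frac{p_j}{p_j+z},\qquad\varphi=\mathbb E[\psi_{x_1}\mid x_{>1}]-\mathbb E[\psi_{x_1}\mid S].$$

**Step 1: $\varphi$ is close to a multiple of $q-\bar q$.** Let $\Gamma=\sum_{j\notin S}\psi_j$, which is of order $n$ in every state. Since $p_j\psi_j=p_j-z\psi_j$,
$$\mathbb E[\psi_{x_1}\mid x_{>1}]=1-z\,\frac{\Gamma+\psi_{x_1}}{q+p_{x_1}},\qquad\mathbb E[\psi_{x_1}\mid S]=\frac{\sum_j\psi_j-\Gamma}{m}.$$
Thus
$$\varphi=\text{const}+\frac{\Gamma}{mq}(q-\bar q)+O(1/n+p_{x_1}).$$
We have $\mathbb Ep_{x_1}\le1/m$. By Lemma 1, $\operatorname{Var}\Gamma\le n$ and $\operatorname{Var}q\le\sum_jp_j^2\,\pi(\sigma_j=0)\lesssim1/n$. Put $\gamma=\mathbb E\Gamma/(m\bar q)\asymp1$. Both $\Gamma/(mq)-\gamma$ and $q-\bar q$ have $L^2$ norm $O(n^{-1/2})$. As $\varphi$ and $q-\bar q$ have mean zero, it follows that
$$\mathbb E|q-\bar q-\varphi/\gamma|\lesssim1/n.\tag{13}$$

**Step 2: $|\langle\varphi,g\rangle|\lesssim\|g\|_Q$ for every $g$.** We have
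$$\langle\varphi,g\rangle=\mathbb E\operatorname{Cov}(\psi_{x_1},g\mid S)-\mathbb E\operatorname{Cov}(\psi_{x_1},g\mid x_{>1}).$$
The second term is $O(\|g\|_Q)$ by (3), since $0\le\psi\le1$. Decompose the first by revealing $\sigma_1,\dots,\sigma_K$ in turn. The covariance that remains at the end is again $O(\|g\|_Q)$ by (3).

The $k$-th increment vanishes unless $k\in S$ and position $1$ is free for $k$. In that case the conditional mean of $\psi_{x_1}$ depends on $\sigma_k$ only through $1\{\sigma_k=1\}$. The increment is therefore $O(|h(1)-\bar h|/n)$, where $h=\tilde g_k$ and $\bar h$ is its mean over the free positions. Comparing $h(1)$ with the mean over $I_1$, and then comparing successive block means, gives
$$|h(1)-\bar h|\le L^{-1}\sum_{s\in I_1}|h(1)-h(s)|+L^{-2}\sum_{s\sim s'}|h(s)-h(s')|\lesssim(\sqrt n+\nu_k)\sqrt{\mathcal E_k(h)}.$$
Since $\sum_k(n^{-1/2}+p_k)^2\le4$, the Cauchy–Schwarz inequality and (3) bound the sum of the increments by $O(\|g\|_Q)$.

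**Step 3: martingales.** Let $Q^*$ be the adjoint of $Q$, and solve
$$\big((1+\eta)I-\tfrac12(Q+Q^*)\big)u=\varphi.$$
Then $\|u\|_Q^2=\langle\varphi,u\rangle$, so $\|u\|_Q\lesssim1$ by Step 2. Extend the stationary chain to index $0$, and put
$$F_j=u(Y_{j+1})-Qu(Y_j),\qquad F_j^*=u(Y_{j-1})-Q^*u(Y_j),\qquad V_j=u(Y_{j+1})-u(Y_j).$$
Each has second moment at most $2\|u\|_Q^2$. Direct substitution gives
$$2\sum_{j=1}^J\varphi(Y_j)=\sum_{j=1}^J(F_j+F_j^*)+V_0-V_J+2\eta\sum_{j=1}^Ju(Y_j).$$

The $F_j$ are martingale differences, and the $F_j^*$ are martingale differences in reversed time. Doob's inequality bounds the expected maxima of their partial sums by $O(\sqrt N)$. Also $\mathbb E\max_{J\le N}V_J^2\lesssim N$. The last sum contributes $O(N\sqrt\eta)$, because $\eta\,\mathbb Eu^2\lesssim1$. The error from (13) contributes $O(N/n)$. Both are $O(\sqrt N)$ for $N\le n^2$. ∎

## Appendix E: Proof of Lemma 6

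Among the first $T$ requests, let $M$ count the misses and $N_i$ the insertions of $i$. Let $O_i$ count the misses that occur while $i$ is absent, including its own insertions. Successive insertions of $i$ are more than $m$ requests apart, so $N_i\le N$.

An insertion of $i$ raises $\sigma_i$ by $m$, and a miss while $i$ is cached lowers it by one. With $q_i=\mathbb E[q\mid\sigma_i=0]$ and $R_i=O_i-N_iq_i/p_i$, we obtain
$$\sigma_i(X_T)-\sigma_i(X_0)=mN_i-(M-O_i)=m_iN_i+R_i-M.$$
Divide by $m_i$ and subtract the corresponding identity for $j$. Since $|1/m_i-1/m_j|\le1/(m^2p_j)$, this gives (8) with
$$R_0=M-T\,\mathbb Eq,\qquad a_{ij}=T\,\mathbb Eq\,(1/m_j-1/m_i).$$

**Bound on $R_0$.** The difference $M-\sum_{t<T}q(X_t)$ is a martingale with variance at most $T$. Split $\sum_{t<T}(q(X_t)-\mathbb Eq)$ according to the residue of $t$ modulo $T_0$, and apply Lemma 5 to each class. This gives $\mathbb E|R_0|\lesssim n\sqrt N$.

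**Bound on $R_i$.** Let $Y_1,Y_2,\dots$ be the states just before the insertions of $i$. They form a $Q_i$-chain, and
$$R_i=\sum_{t<T}1\{i\notin S_t\}\Big(1\{\text{request }t+1\text{ misses}\}-\frac{q(X_t)}{p_i}1\{\text{request }t+1\text{ is }i\}\Big)+\frac1{p_i}\sum_{j\le N_i}(q(Y_j)-q_i).$$
The first sum is a martingale. From any start, its variance is at most
$$\frac4{p_i}\sum_{t<T}\mathbb P(i\notin S_t)=\frac{4\,\mathbb EN_i}{p_i^2}\le\frac{4N}{p_i^2}.$$
By Lemma 5, the second term has mean absolute value $O(\sqrt N/p_i)$, provided that $Y_1$ has bounded density with respect to $\pi^{(i)}$. We check this for both starting laws.

Given $i\notin S_0$, the chain starts from $\pi^{(i)}$. Until $i$ is requested it runs as FIFO on the reduced library, which preserves $\pi^{(i)}$. Hence $Y_1\sim\pi^{(i)}$.

For the start $\pi$ and a state $y$ not containing $i$,
$$\mathbb P(Y_1=y)=p_i\,\pi(y)\sum_{t\ge0}\mathbb P(\text{no insertion of }i\text{ up to time }t\mid X_t=y).$$
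The sum is the expected time until the reversed chain, started at $y$, first evicts $i$. This is at most $1/p_i+m/\delta^2\lesssim n$. Since $p_i\pi(y)=p_i\,\pi(\sigma_i=0)\,\pi^{(i)}(y)\lesssim\pi^{(i)}(y)/n$, the density is bounded. ∎

## References

[1] J. Li, S. Shakkottai, J. C. S. Lui and V. Subramanian, "Accurate learning or fast mixing? Dynamic adaptability of caching algorithms," arXiv:1701.02214, 2017.

[2] W. F. King III, "Analysis of demand paging algorithms," *Proc. IFIP Congress*, 1971.

[3] E. Gelenbe, "A unified approach to the evaluation of a class of replacement algorithms," *IEEE Trans. Comput.*, 1973.

[4] J. A. Fill, "An exact formula for the move-to-front rule for self-organizing lists," *J. Theoret. Probab.*, 1996.

[5] N. Tsukada, R. Hirade and N. Miyoshi, "Fluid limit analysis of the FIFO and RR caching for the independent reference model," Tokyo Institute of Technology, Report B-465, 2011.

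[6] N. Gast and B. Van Houdt, "Transient and steady-state regime of a family of list-based cache replacement algorithms," *Proc. ACM SIGMETRICS*, 2015.

[7] H. Gomaa, G. G. Messier, C. Williamson and R. Davies, "Estimating instantaneous cache hit ratio using Markov chain analysis," *IEEE/ACM Trans. Netw.*, 2013.

[8] C. Mizgerd, "Transposition achieves OPT+O(1) in polynomial time for IID list update," arXiv:2609.28397, 2026.

[9] D. B. Wilson, "Mixing time of the Rudvalis shuffle," *Electron. Commun. Probab.*, 2003.

[10] S. Goel, "Analysis of top to bottom-$k$ shuffles," *Ann. Appl. Probab.*, 2006.

[11] J. Jonasson, "Biased random-to-top shuffling," *Ann. Appl. Probab.*, 2006.

[12] B. Morris, "Improved mixing time bounds for the Thorp shuffle and $L$-reversal chain," *Ann. Probab.*, 2009.

[13] E. Carlen, E. H. Lieb and M. Loss, "An inequality of Hadamard type for permanents," *Methods Appl. Anal.*, 2006.

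[14] N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong, "Entropic independence: optimal mixing of down-up random walks," *Proc. STOC*, 2022.

[15] Y. Chen and R. Eldan, "Localization schemes: a framework for proving mixing bounds for Markov chains," *Proc. FOCS*, 2022.

[16] T. J. Lyons and W. Zheng, "A crossing estimate for the canonical process on a Dirichlet space and a tightness result," *Astérisque*, 1988.

[17] P. Diaconis and L. Saloff-Coste, "Logarithmic Sobolev inequalities for finite Markov chains," *Ann. Appl. Probab.*, 1996.

[18] M. Marcus and L. Lopes, "Inequalities for symmetric functions and Hermitian matrices," *Canad. J. Math.*, 1957.
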